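# Non-Negative Sparse Regression from Subquadratically Many Samples: The Square-Root Loss is Optimal if Planted CSPs are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-negative sparse regression under $\ell_1$ error when the target is a probability distribution seen only through samples. Suppose that some mixture of $k$ out of $N$ given distributions is within $\epsilon$ of the target. We give a one-pass algorithm that takes $O(k\log N/\epsilon^2)$ samples and finds a mixture of $O(k/\epsilon)$ of the distributions with expected error $O(\sqrt\epsilon)$. It needs no assumption on them. With unlimited computation, this many samples are known to suffice for error $O(\epsilon)$.

Our main result is that the square root cannot be removed efficiently, assuming that noisy planted constraint satisfaction problems (CSPs) are hard below their conjectured threshold. For every small constant $\epsilon$ and every $\gamma>0$, a polynomial time algorithm with $k^{2-\gamma}$ samples has worst-case error $\Omega(\sqrt\epsilon)$, even if it may output an arbitrary vector. Under the same hypothesis, no polynomial in $k$ samples suffice for error $O(\epsilon)$.

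**Keywords and phrases** Sparse regression, mixture models, total variation distance, statistical-computational gaps

## 1 Introduction

A basic task in statistics is to explain data as a mixture of a few components from a known list. The list may be a grid of Gaussians, a library of topics, or the output of an earlier learning step. Since the model is rarely exact, we want guarantees that survive a small amount of misspecification. The $\ell_1$ distance is a natural measure, as it allows a small fraction of the probability mass to be moved arbitrarily.

Bhaskara and Lattanzi [4] studied the underlying optimization problem. Given a non-negative matrix $A$ and a distribution $b$ within $\epsilon$ of a non-negative combination of $k$ columns, they find a combination of $O(k\log(1/\epsilon)/\epsilon^2)$ columns with error $O(\sqrt\epsilon)$. They ask whether the square root is needed, and they point to learning mixtures under noise as an application.

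Their algorithm reads the entries of $b$, and its analysis truncates each column at a multiple of these entries. A learner does not know them. It could estimate all of $b$ first, as in the earlier work [5], but the number of samples then grows with the number of rows. This suggests a different question: *what happens to the square root when there are enough samples to identify a good mixture, but too few to estimate the entries of $b$?*

▶ **Problem 1** (Sparse regression from samples). *We are given an $n\times N$ matrix $A$ whose columns are probability distributions, a parameter $k$, and $m$ independent row indices drawn from an unknown distribution $b$. Find a sparse probability vector $y$ for which $\|Ay-b\|_1$ is comparable to*
$$\mathrm{OPT}:=\min\{\|Ax-b\|_1:\ x\text{ is a }k\text{-sparse probability vector}\}.$$

Statistically, no square root is needed. The minimum distance estimate [22, 11] has expected error $3\,\mathrm{OPT}+O(\sqrt{k\log N/m})$, because the sets on which one candidate exceeds another are $2k$-sparse halfspaces. Computing this estimate involves a search over those halfspaces. We show that a simple efficient algorithm achieves $O(\sqrt{\mathrm{OPT}})$, up to a small additive term. Under the hypothesis below, this is the best that efficient algorithms can do with $k^{2-\gamma}$ samples.

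**Planted constraint satisfaction**

A *literal* on $d$ variables is a pair $(v,\xi)\in[d]\times\{\pm1\}$. Its value under an assignment $\sigma\in\{\pm1\}^d$ is $\xi\sigma_v$. A *clause* is an ordered tuple of $L$ literals on distinct variables, and its *pattern* is the vector of their values.

For a distribution $Q$ on $\{\pm1\}^L$, a *$Q$-planted clause* has uniformly random variables and an independent pattern drawn from $Q$. We call $Q$ *$t$-wise uniform* if any $t$ of its coordinates are uniformly distributed.

▶ **Hypothesis 2** (Planted CSP, with parameter $t\ge2$). *Fix $L>t$, $\gamma>0$, and a $t$-wise uniform distribution $Q$ on $\{\pm1\}^L$ with full support. Let $\sigma$ be uniformly random. No randomized polynomial time algorithm, given $\lceil d^{(t+1)/2-\gamma}\rceil$ independent $Q$-planted clauses, finds an assignment that agrees with $\sigma$ on at least $0.9d$ variables with probability at least $1/2$ for all large $d$.*

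The model and the threshold are due to Feldman, Perkins and Vempala [14], who prove the corresponding lower bound for statistical query algorithms. The same threshold governs sum-of-squares refutation [17]. Full support means that a constant fraction of the clauses are pure noise, which blocks Gaussian elimination. The hypothesis includes the hardness of noisy XOR (cf. [2]) as a special case. We do not know how to derive our lower bound from that case alone.

**Further related work.** Hopkins and Li [15] relate a $\sqrt\epsilon$ barrier in robust mean estimation to small-set expansion. Gaps between $k$ and $k^2$ samples are known for robust sparse estimation, in the statistical query model [13] and under variants of planted clique [6]. Those results concern Euclidean parameter error. Here the goal is only to approximate a distribution, and all the components are given explicitly.

**Notations.** We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, $A_j$ for the $j$th column of $A$, and $A^{(i)}$ for its $i$th row. We assume $N\ge2$. The Hellinger distance between non-negative vectors is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. For $w\in\{\pm1\}^L$, let $w_S=\prod_{i\in S}w_i$ and $z(w)=\frac1L\sum_iw_i$. Densities, norms and Fourier coefficients on the cube refer to the uniform measure.

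### 1.1 Our results

We begin with the algorithm. Its sample size and running time do not depend on the number of rows.

▶ **Theorem 3.** *For any instance of Problem 1 and any $\delta\in(0,1]$, Algorithm 1 takes $O(k\log N/\delta^4)$ samples and outputs $y\in\Delta_N$ with at most $T=O(k/\delta^2)$ non-zero entries, such that*
$$\mathbb E\|Ay-b\|_1\le2\sqrt{\mathrm{OPT}}+\mathrm{OPT}+\delta.$$
*Moreover, $\mathbb E\,H(Ay,b)\le6H(Ax^*,b)+2\delta$ for every $k$-sparse $x^*\in\Delta_N$. The algorithm uses $O(N+T\log N)$ arithmetic operations per sample.*

Our main result is a family of conditional lower bounds. The case $s=2$ matches Theorem 3.

▶ **Theorem 4.** *Let $s\ge2$ be an integer, and assume Hypothesis 2 for $t=2s-1$. There are $c,\epsilon_0>0$, depending only on $s$, such that the following holds for all constants $\epsilon\in(0,\epsilon_0)$ and $\gamma>0$. No randomized polynomial time algorithm, given $A$ and at most $k^{s-\gamma}$ samples, outputs a vector $\hat b$ with*
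$$\|\hat b-b\|_1\le c\,\epsilon^{\,1-\frac1{2s-2}}$$
*with probability at least $2/3$ on every instance with $\mathrm{OPT}\le\epsilon$ and $k$ sufficiently large. This holds even when $N=k$ and $n\le k^s$.*

We prove Theorem 3 in Section 2 and Theorem 4 in Section 3. Section 4 gives a simple unconditional $\Omega(\sqrt\epsilon)$ bound for estimators that see only the sampled rows of $A$.

### 1.2 What the bounds say, and how they compare with earlier work

Fix a small constant $\epsilon\ge\mathrm{OPT}$, and let $N$ be polynomial in $k$. Consider any sample size from a large multiple of $k\log N/\epsilon^2$ up to $k^{2-\gamma}$. Throughout this range, unlimited computation gives error $O(\epsilon)$. Under Hypothesis 2 for $t=3$, the best error in polynomial time is $\Theta(\sqrt\epsilon)$. For the upper bound, take $\delta=\sqrt\epsilon$ and apply Markov's inequality.

The gap needs both sampling and the $\ell_1$ norm. Our hard instances have $k=N$, so a linear program solves them exactly when $b$ is given. In particular, the lower bound does not apply to the explicit-input problem of [4]. In Hellinger distance, Theorem 3 loses only a constant factor.

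For $k=1$, Problem 1 is hypothesis selection, where a constant factor is achievable in time nearly linear in $N$ (see [1, 16] for recent results). Under Hypothesis 2 for all odd $t$, Theorem 4 rules out a constant factor for mixtures with polynomial time and polynomially many samples.

On the algorithmic side, the bounds for greedy and maximum likelihood estimation in [18, 10] depend on bounds on density ratios. The sparse estimator of [7] is analyzed in $\ell_2$, under coherence conditions. Guarantees for arbitrary components are available when one fits the whole convex hull [3, 12], and optimal Kullback–Leibler rates for well-specified mixtures were recently obtained in [9]. Fitting the whole hull takes $\Omega(N)$ samples in the worst case. Theorem 3 combines arbitrary components, misspecification, sparse output, polynomial time, and a sample size logarithmic in $N$.

## 2 Sparse regression from samples

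The algorithm keeps a weight for each column. In each round it draws $T$ columns according to the weights and then looks at one sample. A column is rewarded by the share of that sample it would explain if it joined the $T$ drawn columns. The reward lies in $[0,1]$ however large the density ratios are, and computing it requires no entry of $b$.

---
**Algorithm 1**

Set $T=\lceil100k/\delta^2\rceil$, $m=\lceil8T\ln N/\delta^2\rceil$, and $W_j=1$ for all $j\in[N]$.

For $\tau=1,\dots,m$:

1. Draw $J_1,\dots,J_T$ independently, with probabilities proportional to $W$. Let $y^{(\tau)}$ be their empirical distribution, and let $q^{(\tau)}=Ay^{(\tau)}$.
2. Take a fresh sample $i\sim b$.
3. For every $j$, set $\rho_j=A_{ij}/(A_{ij}+Tq_i^{(\tau)})$, with $0/0=0$, and update $W_j\leftarrow W_j(1+\rho_j)$.

Output $y^{(\tau)}$ for a uniformly random $\tau\in[m]$.

---

Only coordinate $i$ of $q^{(\tau)}$ has to be computed, which gives the stated running time. The update has the form of the Prod algorithm [8].

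Fix a $k$-sparse $x^*\in\Delta_N$. As in [4], we use sparsity only to dispose of small coefficients. Define
$$\tilde x_j=\max\{x_j^*-6/T,\,0\},\qquad p=A\tilde x,\qquad\zeta=6k/T\le0.06\,\delta^2.$$
Then $1-\|p\|_1=\|Ax^*-p\|_1\le\zeta$. For $q\in\Delta_n$, let
$$\varphi_i(q)=\frac{p_i-q_i}{p_i+q_i},$$
with $\varphi_i(q)=-1$ if $p_i=q_i=0$. This is a known robust test between two densities [21] (see also [3]). The key lemma says that, on average, the test barely prefers $p$ to our output.

▶ **Lemma 5.** *The output satisfies $2\,\mathbb E\langle b,\varphi(Ay)\rangle\le T\ln N/m\le\delta^2/8$.*

We deduce the theorem now and prove the lemma in Section 2.1.

**Proof of Theorem 3.** Write $q=Ay$ and $\varphi=\varphi(q)$. Let $D=\sum_i(p_i-q_i)^2/(p_i+q_i)$, omitting terms with zero denominator. Since $2p_i=(p_i+q_i)+(p_i-q_i)$, we have $2\langle p,\varphi\rangle=\|p\|_1-1+D$. Lemma 5 therefore gives
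$$\mathbb ED\le\frac{\delta^2}8+\zeta+2\,\mathbb E\sum_i|\varphi_i|\,|b_i-p_i|.\tag{1}$$

For the first claim, let $x^*$ attain $\mathrm{OPT}$. The sum in (1) is at most $\|b-p\|_1\le\mathrm{OPT}+\zeta$. By Cauchy–Schwarz, $\|p-q\|_1^2\le2D$. Hence
$$\mathbb E\|q-b\|_1\le\mathrm{OPT}+\zeta+\sqrt{4\,\mathrm{OPT}+6\zeta+\delta^2/4}\le\mathrm{OPT}+2\sqrt{\mathrm{OPT}}+\delta.$$

For the second claim, let $e_i=|\sqrt{b_i}-\sqrt{p_i}|$. Then
$$2|\varphi_i|\,|b_i-p_i|\le2e_i^2+4|\varphi_i|\sqrt{p_i}\,e_i\le10e_i^2+\tfrac12\varphi_i^2p_i.$$
As $\sum_i\varphi_i^2p_i\le D$, inequality (1) yields $\mathbb ED\le\delta^2/4+2\zeta+20H(b,p)^2$. We also have $H(p,q)^2\le D$ and $H(b,p)\le H(b,Ax^*)+\sqrt\zeta$. Thus
$$\mathbb E\,H(b,q)\le(1+\sqrt{20})\,H(b,p)+\sqrt{\delta^2/4+2\zeta}\le6H(b,Ax^*)+2\delta.\qquad◀$$

### 2.1 Analyzing the growth of the weights

We use the potential $\Phi=\ln\sum_jW_j$. The next two lemmas bound its growth from above and from below.

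▶ **Lemma 6.** *In each round, the expected increase of $\Phi$ is at most $1/(T+1)$.*

**Proof.** Condition on the current weights and on the sample $i$. Draw one more index $J_0$ from the same distribution as $J_1,\dots,J_T$. The increase is $\ln(1+\mathbb E_{J_0}\rho_{J_0})\le\mathbb E_{J_0}\rho_{J_0}$, and
$$\rho_{J_0}=\frac{A_{iJ_0}}{A_{iJ_0}+A_{iJ_1}+\dots+A_{iJ_T}}.$$
The $T+1$ ratios obtained by varying the index in the numerator have equal expectations, and they sum to at most $1$. ◀

▶ **Lemma 7.** *In a round with mixture $q$ and sample $i$,*
$$T\sum_jx_j^*\ln(1+\rho_j)\ge1+2\varphi_i(q).$$

**Proof.** If $p_i=0$, the right side is negative and there is nothing to prove. Otherwise, consider any $j$ with $\tilde x_jA_{ij}>0$. Using $\ln(1+\rho)\ge\rho/(1+\rho)$ and $x^*_j=\tilde x_j+6/T$, we get
$$Tx_j^*\ln(1+\rho_j)\ge\frac{\tilde x_jA_{ij}+3\cdot(2A_{ij}/T)}{q_i+2A_{ij}/T}\ge\min\Big\{\frac{\tilde x_jA_{ij}}{q_i},\,3\Big\},$$
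where a positive number divided by zero is $\infty$. Summing over these $j$ gives at least $\min\{p_i/q_i,3\}$. Finally, $\min\{u,3\}\ge1+2\frac{u-1}{u+1}$ for all $u\in[0,\infty]$. ◀

**Proof of Lemma 5.** By Lemma 6, the final potential has expectation at most $\ln N+m/T$. It is also at least $\sum_jx_j^*\ln W_j$. The sample in round $\tau$ is independent of $q^{(\tau)}$, so Lemma 7 gives
$$\frac1T\sum_{\tau=1}^m\Big(1+2\,\mathbb E\langle b,\varphi(q^{(\tau)})\rangle\Big)\le\ln N+\frac mT.$$
Multiplying by $T/m$ proves the lemma. ◀

## 3 Hardness of improving the square root

We now prove Theorem 4. The rows of $A$ will be clauses, and its columns will be literals. Each row gets a weight $f$, and $b$ is proportional to these weights.

**Outline of the reduction**

Consider $s=2$. Give true literals the coefficient $1+\kappa$ and false literals $1-\kappa$, for a small constant $\kappa$. A clause with pattern $w$ then has mass proportional to $1+\kappa z(w)$. Typically $|z(w)|\approx1/\sqrt L$, so approximating these masses to error much less than $1/\sqrt L$ reveals most of the assignment.

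The correlation between this mass and any one literal is only $\kappa/L$. We cancel it by changing the mass of a $\Theta(1/L)$ fraction of the clauses, on which $|z(w)|$ is of constant order. Such clauses are exponentially rare in $L$ among random ones, so we plant them *in the matrix itself*. A fraction $\Theta(1/L)$ of them is compatible with 3-wise uniformity. Thus an error of order $1/L$ hides a signal of order $1/\sqrt L$.

One difficulty remains. We allow far more than $\sqrt n$ samples, so some rows are sampled several times, and this reveals higher moments of $f$. We hide those moments with a few very heavy rows, whose total mass is negligible.

The use of moment matching to hide a planted structure follows [13], and its use against repeated samples follows [20]. The next lemma does both at the scale we need.

▶ **Lemma 8** (Row distribution). *For every odd $t\ge3$ there is an $a\in(0,1/4]$ with the following property. Let $L>t$ and $r\ge2$ be integers, and put*
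$$\eta=L^{-(t-1)/2},\qquad\kappa=aL\eta.$$
*There is a finitely supported random pair $(w,f)\in\{\pm1\}^L\times[0,\infty)$, with rational values and probabilities, such that:*

*(i) $\Pr[w=v,\ f>0]\ge2^{-L}/4$ for every $v\in\{\pm1\}^L$;*

*(ii) $\mathbb E\,|f-1-\kappa z(w)|\le\eta$;*

*(iii) $\mathbb E[f^iw_S]=0$ whenever $0\le i\le r$ and $1\le|S|\le t$.*

Here $f^0=1$. Note that $\kappa\le1/4$. We carry out the reduction first and prove the lemma in Section 3.2.

### 3.1 The instance and its samples

Let $t=2s-1$ and $\beta=1-\frac1{2s-2}$. We may assume $\gamma<1$. Let $L$ be the least positive integer with $\eta=L^{-(s-1)}\le\epsilon/3$. For small enough $\epsilon_0$ we have $L>t$ and $\eta\ge2^{-(s-1)}\epsilon/3$, so
$$\kappa/\sqrt L=a\,\eta^\beta=\Omega_s(\epsilon^\beta).\tag{2}$$
Apply Lemma 8 with $r=\lceil2s/\gamma\rceil$. All these quantities stay fixed as the number $d$ of variables grows. Set
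$$k=N=2d,\qquad n=\lceil d^{s-\gamma/2}\rceil,\qquad m=\lfloor k^{s-\gamma}\rfloor.$$

Given $\sigma$, generate the rows independently. For row $i$, draw $(w^{(i)},f_i)$ from Lemma 8, and let $C_i$ be a clause with uniformly random variables and pattern $w^{(i)}$. Let $G\in\{0,1\}^{n\times2d}$ be the clause–literal incidence matrix. We obtain $A$ by normalizing the columns of $G$, and $b$ by normalizing $\mathbf f=(f_1,\dots,f_n)$. By (i) and $n\ge d^{3/2}$, all these vectors are non-zero with probability $1-o(1)$.

Define $u^*_{(v,\xi)}=1+\kappa\xi\sigma_v$ and $q^*=Gu^*/(nL)$, so that $q_i^*=(1+\kappa z(w^{(i)}))/n$.

▶ **Lemma 9.** *With probability $1-o(1)$, we have $\|b-q^*\|_1\le\epsilon$, $\mathrm{OPT}\le\epsilon$, and $\|\mathbf f\|_1\ge n/2$.*

**Proof.** By (iii), $\mathbb E z(w)=0$. The law of large numbers and (ii) give $\|q^*\|_1=1+o(1)$ and $\|\mathbf f/n-q^*\|_1\le\eta+o(1)$. So $\|\mathbf f/n\|_1$ is within $\eta+o(1)$ of $1$, and $\|b-q^*\|_1\le2\eta+o(1)$. The vector $q^*/\|q^*\|_1$ is a convex combination of the $k$ columns of $A$, and it is within $o(1)$ of $q^*$. ◀

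Next we show that any sufficiently good fit reveals the assignment.

▶ **Lemma 10.** *There is an absolute constant $c_0>0$ such that, with probability $1-o(1)$, the following holds for all $u\in\mathbb R^{2d}$. If*
$$\|Gu/(nL)-q^*\|_1<c_0\kappa/\sqrt L,$$
*then $\hat\sigma_v=\operatorname{sign}(u_{(v,1)}-u_{(v,-1)})$, with ties broken arbitrarily, agrees with $\sigma$ on at least $0.9d$ variables.*

**Proof.** Fix $\sigma$, and suppose $\hat\sigma$ is wrong on more than $d/10$ variables. Put $e=u-u^*$ and $\theta_v=(e_{(v,1)}-e_{(v,-1)})/2$. Every wrong variable has $|\theta_v|\ge\kappa$.

Consider a uniformly random clause $C$. Its number of wrong variables is at most $L$ and has mean at least $L/10$. This number is therefore at least $L/20$ with probability at least $1/20$. Condition on such a tuple of variables.

The sum $\sum_{\ell\in C}e_\ell$ is now a constant plus $Z=\sum_v\xi_v\theta_v$, where the signs $\xi_v$ are independent and uniform. We have $\mathbb EZ^2\ge\kappa^2L/20$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge\kappa\sqrt{L/40}$ with probability at least $1/12$. Since $Z$ is symmetric, the event
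$$\Big|\sum_{\ell\in C}e_\ell\Big|\ge\kappa\sqrt{L/40}\tag{3}$$
has conditional probability at least $1/24$. By (i), a row of our instance satisfies (3) with probability at least $1/(4\cdot20\cdot24)=1/1920$.

As $e$ varies, the events (3) are unions of two halfspaces in $\mathbb R^{2d}$. They form a class of VC dimension $O(d)=o(n)$. By the Vapnik–Chervonenkis theorem (see [11]), with probability $1-o(1)$ all their empirical frequencies are within $o(1)$ of their probabilities. In that case, for every $u$ as above, at least $n/2000$ rows satisfy (3). The lemma follows with $c_0=1/(2000\sqrt{40})$. ◀

The reduction will never learn $b$. It can still produce samples from it.

▶ **Lemma 11** (Simulation). *There is a $t$-wise uniform distribution $Q$ with full support, independent of $d$, and a polynomial time procedure that maps $n$ independent $Q$-planted clauses to a matrix and a list of $m$ row indices. For every $\sigma$, the output is within total variation distance $o(1)$ of the matrix $G$ above together with $m$ independent samples from $b$.*

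**Proof.** Let $B$ be an integer larger than every value of $f$. Attach to $(w,f)$ a label $\lambda\in\{0,1\}^r$ whose bits, given $(w,f)$, are independent and equal to $1$ with probability $f/B$.

Let $Q_\lambda$ be the law of $w$ given the label. The probability of a fixed label is a polynomial in $f$ of degree at most $r$. So $Q_\lambda$ is $t$-wise uniform by (iii), and it has full support by (i). The product $Q=\bigotimes_\lambda Q_\lambda$ on $\{\pm1\}^{L2^r}$ has both properties as well.

For each input clause, draw a label $\lambda_i$ from its marginal distribution, and keep only the block of $L$ literals indexed by $\lambda_i$. The resulting pairs $(C_i,\lambda_i)$ have exactly the law of the labeled rows of our instance. For the analysis only, we may draw each $f_i$ from its conditional law given the pattern and the label.

We generate the samples by rejection. Make $4Bm$ proposals, each a uniformly random row. Accept the $j$th proposal of row $i$ if the $j$th bit of $\lambda_i$ is $1$, and output the first $m$ accepted indices. Abort if some row is proposed more than $r$ times, or if fewer than $m$ proposals are accepted.

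With infinitely many proposals and label bits, the accepted indices would be independent samples from $b$, conditionally on $G$ and $\mathbf f$. Our procedure agrees with this ideal one unless it aborts. The first kind of abort has probability at most
$$n(4Bm/n)^{r+1}=O\big(d^{\,s-(r+1)\gamma/2}\big)=o(1).$$
When $\|\mathbf f\|_1\ge n/2$, each ideal proposal is accepted independently with probability at least $1/(2B)$. So the second kind has probability $o(1)$, by Lemma 9 and a Chernoff bound. ◀

**Proof of Theorem 4.** Suppose such an algorithm exists. Given $n$ clauses planted according to the distribution $Q$ of Lemma 11, construct $A$ and the samples, and run the algorithm. By Lemmas 9 and 11, with probability at least $2/3-o(1)$ its output satisfies $\|\hat b-q^*\|_1\le c\epsilon^\beta+\epsilon$.

Use linear programming to find a $u$ that minimizes $\|Gu/(nL)-\hat b\|_1$. Since $u^*$ is a candidate,
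$$\|Gu/(nL)-q^*\|_1\le2(c\epsilon^\beta+\epsilon).$$
Choose $c$, and then $\epsilon_0$, small enough in terms of $s$. By (2) and $\beta<1$, the right side is then less than $c_0\kappa/\sqrt L$. Lemma 10 now recovers $\sigma$ on at least $0.9d$ variables, with overall probability at least $2/3-o(1)$. We used $\lceil d^{(t+1)/2-\gamma/2}\rceil$ clauses, which contradicts Hypothesis 2. ◀

### 3.2 Constructing the row distribution

We need one standard consequence of hypercontractivity: every polynomial $P$ of degree at most $t$ on the cube satisfies $\|P\|_2\le e^t\|P\|_1$ [19, Theorem 9.22].

**Proof of Lemma 8.** The construction has three steps.

*Step 1: hiding the biased clauses.* For $j=0,\dots,t$, let $\rho_j=(2j-t)/(2t)$ and $\nu_j(w)=\prod_{i=1}^L(1+\rho_jw_i)$. Each $\nu_j$ is a probability density, with $\hat\nu_j(S)=\rho_j^{|S|}$. Put
$$g=\pi\sum_{j=0}^t\nu_j,\qquad\pi=a_1\eta,$$
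where $a_1>0$ is a rational constant with $e^t(t+1)^{3/2}a_1\le1/2$.

The $\rho_j$ are symmetric about zero, so $\hat g(S)=0$ for odd $|S|$. All other coefficients are at most $(t+1)\pi$ in absolute value. Since $t$ is odd, there are at most $(t+1)L^{t-1}$ even sets of size at most $t$. The part of $g$ of degree at most $t$ thus has $L_2$ norm at most $(t+1)^{3/2}a_1$.

It follows that $|\mathbb E[gP]|\le\frac12\|P\|_1$ for every $P$ of degree at most $t$. By the Hahn–Banach theorem, there is a function $h$ with
$$\|h\|_\infty\le\tfrac12,\qquad\hat h(S)=\hat g(S)\quad\text{for all }|S|\le t.$$
These are rational linear constraints, invariant under permuting coordinates. So we may take $h$ to be rational and symmetric. Then $\mu=1-h+g$ is a symmetric, $t$-wise uniform probability density.

*Step 2: hiding the first moment of $f$.* For a symmetric function $\psi$, write $\psi_{[i]}$ for its Fourier coefficient on any set of size $i$. Then
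$$(z\mu)_{[i]}=\frac iL\,\mu_{[i-1]}+\Big(1-\frac iL\Big)\mu_{[i+1]},$$
where the first term is absent for $i=0$. For $0\le i\le t$, this vanishes unless $i\in\{1,t\}$. At $i=1$ it equals $1/L$. At $i=t$, Parseval's identity for $h$ bounds its absolute value by
$$|\mu_{[t+1]}|\le(t+1)\pi+\binom L{t+1}^{-1/2}=O_t(1/L),$$
where we used $t\ge3$.

The $\rho_j$ are distinct and depend only on $t$. Hence the Vandermonde system
$$\pi\sum_{j=0}^t\alpha_j\rho_j^i=\kappa\,(z\mu)_{[i]}\qquad(0\le i\le t)\tag{4}$$
has a solution with $|\alpha_j|=O_t(\kappa/(\pi L))=O_t(a/a_1)$. Choose a rational $a\in(0,1/4]$, depending only on $t$, so that every $|\alpha_j|\le1/2$.

Draw $w$ from $\mu$, viewed as a mixture of the parts $1-h$ and $\pi\nu_0,\dots,\pi\nu_t$. On the part $1-h$, set $f=1+\kappa z(w)$. On the part $\pi\nu_j$, set $f=1+\kappa z(w)-\alpha_j$. Then $\mu\ge1/2$, $f\ge1/4$, and
$$\mathbb E|f-1-\kappa z(w)|\le(t+1)\pi/2\le\eta/2.$$
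By (4), $\mathbb E[fw_S]=\hat\mu(S)=0$ for $1\le|S|\le t$. So (iii) holds for $i=0,1$.

*Step 3: hiding the higher moments.* For the pair just constructed, let $M_i(v)=2^L\,\mathbb E[f^i\mathbf 1_{w=v}]$. Let $R$ be a large integer. For each $v$, define $\omega_0(v),\dots,\omega_r(v)$ by the Vandermonde system
$$\sum_{j=0}^r\omega_j(v)\,j^i=\begin{cases}0,&i=0,1,\\-M_i(v)/R^i,&2\le i\le r.\end{cases}$$
There is an integer $K$, independent of $R$, such that $|\omega_j(v)|\le K/R^2$ for all $j$ and $v$. For each $j$ and $v$, add the non-negative mass $2^{-L}(K/R^2+\omega_j(v))$ at the point $(w,f)=(v,jR)$.

This changes $M_0$ and $M_1$ by constants, and it makes $M_2,\dots,M_r$ constant functions of $v$. So (iii) now holds for all $i\le r$. As $R\to\infty$, the added mass is $O(R^{-2})$, and its contribution to the expectation in (ii) is $O(R^{-1})$. Take $R$ large enough that these are at most $1$ and $\eta/2$ respectively.

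Finally, renormalize by dividing by the total mass, which lies in $[1,2]$. This preserves (iii) and gives (i) and (ii). ◀

## 4 Estimators that see only the sampled rows

Call an estimator *row-local* if its output in $\Delta_N$ is a possibly randomized function of the vectors $A^{(i_1)},\dots,A^{(i_m)}$ alone, where $i_1,\dots,i_m$ are the samples. Algorithm 1 is row-local, and so are maximum likelihood and EM. For such estimators the square root is necessary without any hypothesis.

▶ **Proposition 12.** *Let $\epsilon=4/L^2$ for an integer $L\ge2$. For every row-local estimator and every sample size, there is an instance with $k=1$, $N=2$ and $\mathrm{OPT}\le\epsilon$ on which the expected error is at least $\sqrt\epsilon/4$.*

**Proof.** Let $\theta=1/L$ and $Z=2L(1+\theta^2)$. Call the row $(1+\theta,1-\theta)/Z$ *positive*, and the row $(1-\theta,1+\theta)/Z$ *negative*.

The first instance has $L+1$ positive rows, $L-1$ negative rows, and one extra row $(0,\,2\theta^2/(1+\theta^2))$. Both columns sum to $1$. The target $b$ spreads mass $1/2$ evenly over the positive rows and mass $1/2$ evenly over the negative rows. Outside the extra row, $A_2$ equals $\frac{1-\theta^2}{1+\theta^2}\,b$. Hence $\|A_2-b\|_1\le4\theta^2=\epsilon$.

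For any $y\in\Delta_2$, the mass of $Ay$ on positive rows exceeds its mass on negative rows by $2\theta y_1/(1+\theta^2)$. So $\|Ay-b\|_1\ge\theta y_1$.

The second instance swaps the two columns, and there the error is at least $\theta y_2$. In both instances a sampled row is positive or negative with equal probability, so the output has the same distribution. One of the two expected errors is therefore at least $\theta/2=\sqrt\epsilon/4$. ◀

## 5 Conclusion

Square-root error for non-negative sparse regression can be obtained from $O(k\log N/\epsilon^2)$ samples, for any matrix of distributions. Under the planted CSP hypothesis, and for small constant $\epsilon$, polynomial time algorithms cannot improve this error by more than a constant factor with $k^{2-\gamma}$ samples.

For $s\ge3$ we have no algorithm that matches Theorem 4, and we do not know whether any polynomial number of samples allows an exponent above $1/2$ for all matrices. It also remains open whether the factor $\delta^{-4}$ in Theorem 3 can be reduced, and whether noisy XOR alone implies the square-root lower bound.
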